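# A Brenier Theorem for Quadratic-form Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic-form optimal transport (QOT) minimizes $\iint c\,\mathrm d\pi\otimes\mathrm d\pi$ over couplings $\pi$. We show that a singularity of the cost on the diagonal can force every minimizer to be a map, without any twist condition, and we determine exactly how singular the cost must be. Consider $k(x-x')\rho(y,y')$ plus a smooth term, with $k$ positive definite on $\mathbb R^d$ and $\rho$ of negative type. Minimizers are maps for all such data if and only if the Fourier transform of $k$, averaged over unit balls, is not $O(|\xi|^{-2})$. The Coulomb kernel is the borderline case. We also prove that, for the metric $\sum_i|x_i-x_i'|^q$ with $q<\min\{1,p-1\}$, every optimal $p$-Gromov–Wasserstein coupling from a compactly supported density to any compact metric measure space is a map. For Euclidean distances raised to a power $q\in(0,2)$ and $p=2$, the corresponding statement holds exactly when $d+q<2$. In dimension $d\ge2$, no fixed number of maps suffices.

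**MSC classification 2020:** 49Q22; 42A82; 51F99

## 1 Introduction

Let $\Pi(\mu,\nu)$ be the set of couplings of probability measures $\mu$ on $\mathfrak X$ and $\nu$ on $\mathfrak Y$. A coupling is *Monge* if it is concentrated on the graph of a map from $\mathfrak X$ to $\mathfrak Y$. Brenier (1991) proved that the optimal coupling for the cost $|x-y|^2$ is Monge when $\mu$ has a density. The standard extensions, such as Gangbo and McCann (1996), rest on the *twist condition* that $y\mapsto\nabla_xc(x,y)$ is injective.

Wang and Zhang (2025) introduced the QOT problem
$$
\text{to minimize}\quad \mathcal Q(\pi)=\iint c(x,y,x',y')\,\mathrm d\pi(x,y)\,\mathrm d\pi(x',y')\qquad\text{subject to}\quad\pi\in\Pi(\mu,\nu).
$$
It contains the Gromov–Wasserstein (GW) problem of Mémoli (2011). Their first open question asks whether QOT has a counterpart of Brenier's theorem. They also suggest that, for many costs, two maps might suffice. The difficulty is that the linearized cost depends on the unknown minimizer and is in general not twisted.

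**Matching nearby points to similar targets.** On the real line, consider
$$
c(x,y,x',y')=|y-y'|\,e^{-\gamma|x-x'|^q},\qquad\gamma,q>0.\tag{1.1}
$$
Wang and Zhang (2025, Appendix C) study $q=1$. The minimizers of their limit problem as $\gamma\to\infty$ are exactly the Monge couplings, whereas their numerical minimizers for finite $\gamma$ have a branching support. We show that their cost is a borderline case. If $q<1$, every minimizer from a compactly supported density is Monge, for every $\gamma$. If $q=1$, there may be no Monge minimizer.

The heuristic is as follows. Suppose that a coupling for the cost $k(x-x')\rho(y,y')$ splits each $x$ between two branches. Separate the branches into alternating stripes of width $\epsilon$. This moves mass by $\epsilon$, which should cost about $\epsilon^2$, but it lowers the self-interaction by about $\hat k(1/\epsilon)$. Splitting should therefore be unstable when $|\xi|^2\hat k(\xi)$ is unbounded. We turn this comparison into a necessary and sufficient condition. The main obstacle is that nothing is known about the regularity of the branches, and the dual potentials need not be semiconcave.

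**Earlier work.** The Monge question for GW goes back to Sturm (2023). The Monge and Kantorovich infima agree for atomless sources (Mémoli and Needham, 2024; Wang and Zhang, 2025), so the issue is attainment. The general attainment results known to us concern inner products and squared Euclidean distances, where the linearized cost has finitely many parameters (Vayer, 2020; Dumont et al., 2025). For squared distances, Dumont et al. obtain an optimizer on two graphs. Huang et al. (2026) show that all optimizers are Monge if the source has larger dimension than the target, and give a counterexample on the line.

For finite uniform marginals, concavity gives an optimal permutation (Maron and Lipman, 2018; Vayer, 2026). Concavity does not suffice for densities, as Theorem 7 shows. The convex side of QOT, where the non-Monge diamond transport appears, is developed in Wang and Zhang (2026).

Closest in spirit is Murray and Pickarski (2025), who use the quadratic term to prove that optimal embeddings are deterministic when the second marginal is *free*. There one can change branches without moving $x$. With both marginals fixed, mass must be displaced, and this creates our threshold. That the singularity of a kernel governs the geometry of minimizers is also familiar for unconstrained interaction energies (Balagué et al., 2013).

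Section 2 sets up the framework, and Section 3 proves the inequality behind our positive results. Section 4 gives the characterization for product costs. Section 5 treats GW-type costs with arbitrary targets, and Section 6 treats Euclidean distances. Section 7 concludes, and three technical lemmas are proved in Appendix A. Table 1 summarizes the results.

| Cost | Target | Minimizers | Location |
|---|---|---|---|
| $k(x-x')\rho(y,y')$ + smooth, $k$ rough | negative type | all Monge | Theorem 2(i) |
| same, $k$ not rough | negative type | can have atomless conditional laws | Theorem 2(ii) |
| $p$-GW for $\sum_i\lvert x_i-x_i'\rvert^q$, $q<\min\{1,p-1\}$ | arbitrary | all Monge | Corollary 5 |
| $(2,q)$-GW on $\mathbb R$, $1\le q<2$ | $\mathbb R$ | possibly none Monge | Theorem 7 |
| $(2,q)$-GW on $\mathbb R^d$, $d\ge2$, $0<q<2$ | $\mathbb R^d$ | arbitrarily many graphs needed | Theorem 7 |

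*Table 1. The source has a density, bounded in the first two rows, and all supports are compact.*

## 2 Framework

Throughout, $\mu$ is compactly supported on $\mathbb R^d$ with density $f$, the space $\mathfrak Y$ is compact metric, and $\nu$ is any probability measure on $\mathfrak Y$. We write $\kappa_x$ for the conditional laws of a coupling given $x$, and $|E|$ for Lebesgue measure. We set $\hat g(\xi)=\int e^{-i\xi\cdot x}g(x)\,\mathrm dx$ and $\Delta_hg(x)=g(x+h)+g(x-h)-2g(x)$. Differences always act on the first variable.

A *dissimilarity* is a continuous symmetric function $\rho:\mathfrak Y^2\to[0,\infty)$ that vanishes exactly on the diagonal. It has *negative type* if $\rho(y,y')=\|\Phi(y)-\Phi(y')\|^2$ for a continuous map $\Phi$ into a real Hilbert space. An example is $|y-y'|^s$ with $0<s\le2$.

Our costs have the form
$$
c(x,y,x',y')=c_0(x-x',y,y')+r(x,y,x',y').\tag{2.1}
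$$
Here $r$ is *regular*, meaning that $r$ and its derivatives of order at most two in $(x,x')$ are jointly continuous. We assume that either

- (a) $c_0$ is continuous; or
- (b) $c_0(z,y,y')=k(z)\rho(y,y')$ with $k\in L^1_{\rm loc}$ even and $\rho$ a dissimilarity, and $f$ is bounded.

Symmetrization does not change $\mathcal Q$, so we take both terms of (2.1) to be invariant under $(x,y)\leftrightarrow(x',y')$.

**Fact 1.** A minimizer $\pi$ exists. The function $u(x,y)=\int c(x,y,x',y')\,\mathrm d\pi(x',y')$ is continuous, and $\pi$ minimizes $\int u\,\mathrm d\pi'$ over $\pi'\in\Pi(\mu,\nu)$.

Indeed, in case (a), $u$ is continuous and $\mathcal Q$ is weakly continuous on the compact set $\Pi(\mu,\nu)$. Case (b) follows by approximating $k$ in $L^1_{\rm loc}$ with continuous functions. The last claim follows by differentiating $\mathcal Q(\pi+t(\pi'-\pi))$ at $t=0$.

## 3 An exchange inequality

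Suppose that $\pi$ is not Monge. Then the support of $\int\kappa_x\otimes\kappa_x\,\mathrm d\mu(x)$ contains a point $(y^+,y^-)$ with $y^+\ne y^-$. Take any disjoint open neighbourhoods $V^\pm$ of $y^\pm$. There are $\eta>0$ and a Borel set $E$, of positive measure and arbitrarily small diameter, on which $f(x)\kappa_x(V^\pm)\ge\eta$. With $\kappa_x^\pm=\kappa_x(\cdot\mid V^\pm)$, we get
$$
\pi\ \ge\ \eta\,\mathbf 1_E(x)\,\mathrm dx\,(\kappa_x^++\kappa_x^-)(\mathrm dy).\tag{3.1}
$$
For $h\in\mathbb R^d$, let $E_h=E\cap(E-h)$, and note that $|E_h|\to|E|$ as $h\to0$. For a Borel function $0\le w\le\mathbf 1_{E_h}$, define the signed measure
$$
\tau_w=w(x)\,\mathrm dx\,(\kappa_x^+-\kappa_{x+h}^-)(\mathrm dy).
$$
For signed measures $\alpha,\alpha'$ on $\mathbb R^d\times\mathfrak Y$, put
$$
\mathcal B_h(\alpha,\alpha')=\iint\Delta_hc_0(x-x',y,y')\,\mathrm d\alpha(x,y)\,\mathrm d\alpha'(x',y').
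$$

**Proposition 1.** *Let $\pi$ be a minimizer satisfying (3.1). There are a constant $C$ and a positive measure $\bar\pi$, whose first marginal has a density in $C_c^\infty$, such that for all $|h|\le1$ and all $w$ as above,*
$$
\eta\,\mathcal B_h(\tau_w,\tau_w)\le2\,\mathcal B_h(\bar\pi,\pi)+C|h|^2.\tag{3.2}
$$

The measures on the right do not depend on $h$, while $\tau_w$ may oscillate at scale $|h|$. This difference drives both of our Monge theorems.

*Proof.* We move the upper branch from $x$ to $x+h$, and the lower branch from $x+h$ to $x$. Thus, let
$$
\sigma=\int w(x)\,(\delta_{x+h}-\delta_x)\otimes(\kappa_x^+-\kappa_{x+h}^-)\,\mathrm dx .
$$
Both marginals of $\sigma$ vanish. By (3.1), $\pi+\eta\sigma\ge0$, so this measure is a coupling. Minimality gives
$$
0\le2\int u\,\mathrm d\sigma+\eta\iint c\,\mathrm d\sigma\otimes\mathrm d\sigma .
$$
Since $\sigma$ is a translate of $\tau_w$ minus $\tau_w$, and $r$ is regular,
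$$
\iint c\,\mathrm d\sigma\otimes\mathrm d\sigma=-\mathcal B_h(\tau_w,\tau_w)+O(|h|^2).
$$

It remains to bound $\int u\,\mathrm d\sigma$. By Fact 1 and Kantorovich duality for continuous costs on compact spaces (Santambrogio, 2015, Chapter 1), there is $\psi\in C(\mathfrak Y)$ with the following property. If $\varphi(x)=\min_y(u(x,y)-\psi(y))$ for $x\in\mathbb R^d$, then
$$
G(x,y):=u(x,y)-\varphi(x)-\psi(y)\ge0,\qquad G=0\quad\pi\text{-a.e.}
$$
Choose a Borel map $x\mapsto y(x)$ with $G(x,y(x))=0$ for all $x$. Choose also $\chi\in C_c^\infty$ with $\chi\ge0$ and $\chi=2$ on $E$. Set
$$
\bar\pi=\mathbf 1_E\,\mathrm dx\,(\kappa_x^++\kappa_x^-)+\chi\mathbf 1_{E^c}\,\mathrm dx\,\delta_{y(x)}.
$$
The first marginal of $\bar\pi$ is $\chi\,\mathrm dx$, and $G=0$ holds $\bar\pi$-a.e. Since $\sigma$ has zero marginals and $G\ge0$,
$$
\int u\,\mathrm d\sigma=\int G\,\mathrm d\sigma\le\int\big(G(x+h,y)+G(x-h,y)\big)\,\mathrm d\bar\pi=\int\Delta_hG\,\mathrm d\bar\pi .
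$$
We now move the second difference from $\varphi$ to $\chi$:
$$
\int\Delta_hG\,\mathrm d\bar\pi=\int\Delta_hu\,\mathrm d\bar\pi-\int\varphi\,\Delta_h\chi\,\mathrm dx=\mathcal B_h(\bar\pi,\pi)+O(|h|^2).
$$
The last step uses only that $\varphi$ is locally bounded. Combining the estimates proves (3.2). ∎

For a frequency $\xi$, we will average (3.2) over the four weights
$$
w=\tfrac12\mathbf 1_{E_h}\big(1\pm\cos(\xi\cdot x)\big),\qquad w=\tfrac12\mathbf 1_{E_h}\big(1\pm\sin(\xi\cdot x)\big).
$$
Writing $\operatorname{Av}$ for this average, we have
$$
\operatorname{Av}\,w(x)w(x')=\mathbf 1_{E_h}(x)\mathbf 1_{E_h}(x')\Big(\tfrac14+\tfrac18\cos\big(\xi\cdot(x-x')\big)\Big).\tag{3.3}
$$

## 4 Product costs and the Coulomb threshold

Let $k\in L^1_{\rm loc}(\mathbb R^d)$ be real, even and positive definite in the sense of distributions. By the Bochner–Schwartz theorem, there is a positive tempered measure $M$ such that
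$$
\iint k(x-x')g_1(x)\overline{g_2(x')}\,\mathrm dx\,\mathrm dx'=\int\hat g_1\overline{\hat g_2}\,\mathrm dM,\qquad g_1,g_2\in C_c^\infty.\tag{4.1}
$$
Put $m(\xi)=M(\bar B(\xi,1))$. This function is bounded: apply (4.1) to $g_1=g_2=e^{i\xi\cdot x}g_0$, where $|\hat g_0|\ge1$ on the unit ball.

**Definition 1.** The kernel $k$ is *rough* if $\sup_\xi|\xi|^2m(\xi)=\infty$.

**Theorem 2.** *Consider the cost $c=k(x-x')\rho(y,y')+r(x,y,x',y')$.*

*(i) Suppose that $k$ is rough. Then every minimizer is Monge, for every $\mu$ with bounded density, every $(\mathfrak Y,\nu)$, every dissimilarity $\rho$ of negative type, and every regular $r$, including $r=0$.*

*(ii) Suppose that $k$ is not rough, and let $\mu$ have a density in $C_c^\infty$. There are a compact $\mathfrak Y\subset\mathbb R^{d+1}$, a law $\nu$ and a smooth function $b(x,y)$ with the following property. For $\rho=|y-y'|^2$ and $r=b$, the minimizer is unique and its conditional laws are atomless.*

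**Example 1.** For $k=|x|^{-s}$ with $0<s<d$, the measure $M$ is proportional to $|\xi|^{s-d}\,\mathrm d\xi$. Hence $k$ is rough exactly when $s>d-2$, that is, when it is more singular than the Coulomb kernel.

The kernels $-\log|x|$ and $-|x|^q$, for $0<q<2$, become positive definite after the frequencies $|\xi|\le1$ are removed. The removed part is smooth, so its product with $\rho$ can be put in $r$. The first kernel is rough exactly when $d=1$, and the second exactly when $d+q<2$. In every dimension, $-|x|-\varepsilon|x_1|^q$ is rough for $\varepsilon>0$ and $q<1$.

**Example 2** (Quadratic-form regularization). Let $b(x,y)$ be any regular cost in classic optimal transport, twisted or not. Take $k$, $\rho$ and $\mu$ as in Theorem 2(i). For every $\varepsilon>0$, all minimizers of
$$
\int b\,\mathrm d\pi+\varepsilon\iint k(x-x')\rho(y,y')\,\mathrm d\pi\otimes\mathrm d\pi
$$
are Monge. The second integral is bounded on $\Pi(\mu,\nu)$, so their weak limit points as $\varepsilon\to0$ solve the classic problem.

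The proof of Theorem 2 uses a standard localization estimate. Let $\lambda(\xi)=(1+|\xi|)^{-d-3}$.

**Lemma 3.** *Let $M'$ be a positive measure on $\mathbb R^d$ and $m'(\xi)=M'(\bar B(\xi,1))$. If $g\in L^2$ vanishes outside a ball $B$, then*
$$
\int|\hat g|^2\,\mathrm dM'\le C_B\int|\hat g(\xi)|^2(\lambda*m')(\xi)\,\mathrm d\xi .
$$

In particular, (4.1) extends by continuity to compactly supported $L^2$ functions. By summing over coordinates, (4.1) and the lemma also hold for Hilbert-valued functions. If $k$ is replaced by $\Delta_hk$ in (4.1), then $M$ is replaced by $-M_h$, where
$$
M_h(\mathrm d\zeta)=2\big(1-\cos(h\cdot\zeta)\big)M(\mathrm d\zeta).
$$

*Proof of Theorem 2(i).* Suppose that a minimizer $\pi$ is not Monge. Write $\rho=\|\Phi(y)-\Phi(y')\|^2$, and let $v=\Phi(y^+)-\Phi(y^-)\neq0$. Choose $V^\pm$ so that
$$
\langle\Phi(y)-\Phi(y'),v\rangle\ge\|v\|^2/2\qquad\text{for }y\in V^+,\ y'\in V^-.
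$$
Choose $E$ with diameter at most $1$.

*Step 1: choice of frequencies.* Let $\omega_j=\sup_\zeta\min\{1,|\zeta|^2/j^2\}\,m(\zeta)$. Roughness gives $j^2\omega_j\to\infty$. Pick $\xi_j$ at which the expression is at least $\omega_j/2$, and put $m_j=m(\xi_j)$. Then $|\xi_j|^2m_j\ge j^2\omega_j/2\to\infty$. Since $m$ is bounded, $|\xi_j|\to\infty$. The inequality $\min\{1,a\}\min\{1,b\}\le\min\{1,ab\}$ yields
$$
\min\{1,|\zeta|^2/|\xi_j|^2\}\,m(\zeta)\le2m_j\qquad\text{for all }\zeta.\tag{4.2}
$$
Set $h_j=\xi_j/|\xi_j|^2$, so that $|h_j|^2=o(m_j)$.

*Step 2: the right side of (3.2) is $o(m_j)$.* We have $\rho(y,y')=\langle\Phi_1(y),\Phi_2(y')\rangle$, where $\Phi_1=(\|\Phi\|^2,1,-2\Phi)$ and $\Phi_2=(1,\|\Phi\|^2,\Phi)$. Let $g_1$ and $g_2$ be the densities of the first marginals of the vector measures $\Phi_1\bar\pi$ and $\Phi_2\pi$. They are bounded, compactly supported, and independent of $j$. Put $n_j(\zeta)=M_{h_j}(\bar B(\zeta,1))$. By (4.1) and Lemma 3,
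$$
|\mathcal B_{h_j}(\bar\pi,\pi)|\le C\int\big(\|\hat g_1\|^2+\|\hat g_2\|^2\big)(\lambda*n_j)\,\mathrm d\xi .
$$
Moreover,
$$
n_j(\zeta)\le\min\big\{4,(|\zeta|+1)^2/|\xi_j|^2\big\}\,m(\zeta).
$$
Since $|\xi_j|^2m_j\to\infty$, the functions $n_j/m_j$ tend to zero pointwise. Together with (4.2), the same bound shows that they are uniformly bounded. Two applications of dominated convergence give $\mathcal B_{h_j}(\bar\pi,\pi)=o(m_j)$.

*Step 3: the left side is at least a multiple of $m_j$.* Write $h=h_j$ and $\xi=\xi_j$, and define
$$
\Gamma(x)=\mathbf 1_{E_h}(x)\int\Phi\,\mathrm d(\kappa_x^+-\kappa_{x+h}^-),\qquad g=\langle\Gamma,v\rangle/\|v\|\ \ge\ \tfrac12\|v\|\mathbf 1_{E_h}.
$$
The first marginal of $\tau_w$ vanishes, so only the term $-2\langle\Phi(y),\Phi(y')\rangle$ of $\rho$ contributes to $\mathcal B_h(\tau_w,\tau_w)$. Hence
$$
\mathcal B_h(\tau_w,\tau_w)=2\int\|\widehat{w\Gamma}\|^2\,\mathrm dM_h\ge2\int|\widehat{wg}|^2\,\mathrm dM_h .
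$$
By (3.3), $\operatorname{Av}|\widehat{wg}(\zeta)|^2\ge\frac1{16}|\hat g(\zeta-\xi)|^2$. Now let $|\zeta-\xi|\le1$. Since $g\ge0$ and $E$ has diameter at most $1$, we have $|\hat g(\zeta-\xi)|\ge\cos(1)\int g$. For large $j$ we also have $h\cdot\zeta\in[1/2,3/2]$. Therefore
$$
\operatorname{Av}\mathcal B_h(\tau_w,\tau_w)\ge C^{-1}|E_h|^2m_j .
$$
As $|E_h|\to|E|>0$, Steps 2 and 3 contradict (3.2). ∎

*Proof of Theorem 2(ii).* Now $m(\xi)\le C(1+|\xi|^2)^{-1}$. The same bound holds for $\lambda*m$, because $\lambda$ has a finite second moment. Let $B$ be a closed ball containing the support of $\mu$. By Lemma 3,
$$
\int|\hat g|^2\,\mathrm dM\le C\|g\|_{H^{-1}}^2\qquad\text{for }g\in L^2\text{ supported in }B.\tag{4.3}
$$
Take $\mathfrak Y=B\times[0,1]$, with points $y=(z,s)$, and $\nu=\mu\otimes\mathrm U(0,1)$. Let $\pi_0$ be the coupling on which $x=z$. Its conditional laws are atomless. The function
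$$
u_0(x,y)=\int k(x-x')|y-y'|^2\,\mathrm d\pi_0(x',y')
$$
is smooth, since it is a polynomial in $y$ whose coefficients are convolutions of $k$ with test functions. Put $b(x,y)=\Lambda|x-z|^2-2u_0(x,y)$.

Let $(X,Y)$ have law $\pi\in\Pi(\mu,\nu)$, with $Y=(Z,S)$. Expanding around $\pi_0$ gives
$$
\mathcal Q(\pi)-\mathcal Q(\pi_0)=\Lambda\,\mathbb E|X-Z|^2-2\sum_{i=1}^{d+1}\int|\hat g_i|^2\,\mathrm dM,
$$
where $g_i$ is defined by $\int\phi g_i=\mathbb E[(\phi(X)-\phi(Z))Y_i]$. For test functions $\phi$, we use the inequality of Hajłasz (1996),
$$
|\phi(x)-\phi(z)|\le C|x-z|\big(\mathcal M|\nabla\phi|(x)+\mathcal M|\nabla\phi|(z)\big),
$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. Both $X$ and $Z$ have the bounded density $f$, and $\mathcal M$ is bounded on $L^2$. Cauchy–Schwarz therefore gives
$$
\|g_i\|_{H^{-1}}^2\le C\,\mathbb E|X-Z|^2,
$$
a variant of an estimate of Loeper (2006). By (4.3), if $\Lambda$ is large then $\mathcal Q(\pi)>\mathcal Q(\pi_0)$ unless $X=Z$ almost surely. In that case $\pi=\pi_0$. ∎

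## 5 Gromov–Wasserstein-type costs with arbitrary targets

For a power cusp, we can dispense with the product structure, with negative type, and with boundedness of the density. Write $z=(z_1,\bar z)\in\mathbb R\times\mathbb R^{d-1}$, where $\bar z$ is absent if $d=1$.

**Theorem 4.** *Let $0<q<\beta\le1$, and let $c$ be as in (2.1) with*
$$
c_0(z,y,y')=H(|z_1|^q,\bar z,y,y').
$$
*Assume that $H$ and its derivative $\partial_sH$ in the first variable $s\ge0$ are continuous, and that $\partial_sH$ is $\beta$-Hölder in $s$, uniformly on compact sets. Put $a(\bar z,y,y')=-\partial_sH(0,\bar z,y,y')$, and suppose that*
$$
D(y,y'):=2a(0,y,y')-a(0,y,y)-a(0,y',y')>0\qquad\text{for }y\ne y'.
$$
*Then, for every absolutely continuous $\mu$ and every $\nu$, every minimizer is Monge.*

The theorem applies to (1.1) with $q<1$, where $a=\gamma|y-y'|$. It also gives a Brenier theorem for the GW distance.

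**Corollary 5.** *Let $0<q<1$ and $p>1+q$. Equip $\mathbb R^d$ with the metric $d_q(x,x')=\sum_i|x_i-x_i'|^q$, and let $\mu$ be absolutely continuous. For every compact metric space $(\mathfrak Y,d_{\mathfrak Y})$ and every $\nu$, every minimizer of*
$$
\iint\big|d_q(x,x')-d_{\mathfrak Y}(y,y')\big|^p\,\mathrm d\pi\otimes\mathrm d\pi
$$
*is Monge. The same holds with any dissimilarity in place of $d_{\mathfrak Y}$.*

*Proof.* Take $H=|s+\sum_{i\ge2}|z_i|^q-d_{\mathfrak Y}(y,y')|^p$ and $\beta=\min\{1,p-1\}$. Then $D=2p\,d_{\mathfrak Y}^{\,p-1}$. ∎

If the target is also a space of this form with a density, the corollary applies in both directions. Every optimal coupling is then an almost everywhere bijection, even when the two dimensions differ.

To prove Theorem 4, define
$$
K(t)=|t+1|^q+|t-1|^q-2|t|^q,\qquad K_\epsilon(t)=\epsilon^{-1}K(t/\epsilon).
$$
Since $q<1$, we have $K\in L^1(\mathbb R)$. The representation of $|t|^q$ as a positive multiple of $\int(1-\cos t\zeta)|\zeta|^{-1-q}\,\mathrm d\zeta$ shows that $\hat K(\zeta)$ is a positive multiple of $(1-\cos\zeta)|\zeta|^{-1-q}$. In particular,
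$$
\int K=0,\qquad\hat K(1)=\int K(t)\cos t\,\mathrm dt>0.\tag{5.1}
$$
The first identity fails at $q=1$.

**Lemma 6.** *In the setting of Theorem 4, let $h=\epsilon e_1$. For $z$ in any fixed bounded set and all $y,y'$,*
$$
\big|\epsilon^{-1-q}\Delta_hc_0(z,y,y')+a(\bar z,y,y')K_\epsilon(z_1)\big|\le g_\epsilon(z_1),
$$
*where $\|g_\epsilon\|_{L^1(\mathbb R)}\to0$ as $\epsilon\to0$.*

*Proof of Theorem 4.* Suppose that a minimizer $\pi$ is not Monge, and write $D=D(y^+,y^-)$. Fix $\delta>0$ with $4\delta\|K\|_1<D\hat K(1)/8$. Choose $V^\pm$ and $E$ so small that
$$
|a(\bar x-\bar x',y,y')-a(0,y^\iota,y^{\iota'})|\le\delta
$$
for all $x,x'\in E$, all signs $\iota,\iota'$, and all $y\in V^\iota$, $y'\in V^{\iota'}$. We use (3.2) with $h=\epsilon e_1$ and $\xi=e_1/\epsilon$.

We first show that the right side of (3.2) is $o(\epsilon^{1+q})$. This is clear for $C\epsilon^2$. The coordinate $x_1$ has a bounded density under $\bar\pi$ and an integrable density under $\pi$. By Lemma 6, it is enough to prove
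$$
\iint a(\bar x-\bar x',y,y')K_\epsilon(x_1-x_1')\,\mathrm d\bar\pi\,\mathrm d\pi\to0.\tag{5.2}
$$
Uniformly in $\epsilon$, this integral is bounded by a constant times the supremum of $|a|$ on the relevant compact set. By the Stone–Weierstrass theorem, we may thus replace $a$ by a product $a_1(\bar x,y)a_2(\bar x',y')$ of continuous functions. The integral then has the form $\int g_1\,(K_\epsilon*g_2)$ with $g_1\in L^\infty$ and $g_2\in L^1$. Since $\int K=0$, we have $\|K_\epsilon*g_2\|_1\to0$. This proves (5.2).

For the left side, let $v(t)$ and $v_h(t)$ be the $(d-1)$-dimensional measures of the slices of $E$ and $E_h$ at $x_1=t$. When $d=1$, these are the indicator functions. Then $0\le v_h\le v$ and $v_h\to v$ in $L^2$.

For $x,x'\in E_h$, the integral of $a(\bar x-\bar x',\cdot,\cdot)$ against $(\kappa_x^+-\kappa_{x+h}^-)\otimes(\kappa_{x'}^+-\kappa_{x'+h}^-)$ is within $4\delta$ of $-D$. Lemma 6 and Young's inequality give
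$$
\epsilon^{-1-q}\mathcal B_h(\tau_w,\tau_w)\ge D\iint K_\epsilon(x_1-x_1')w(x)w(x')\,\mathrm dx\,\mathrm dx'-4\delta\|K\|_1\|v\|_2^2-o(1).
$$
By (3.3), the average of the double integral is $\int v_h\,(L_\epsilon*v_h)$. Here $L(t)=K(t)(\frac14+\frac18\cos t)$ and $L_\epsilon(t)=\epsilon^{-1}L(t/\epsilon)$. By (5.1), this average tends to $\|v\|_2^2\int L=\|v\|_2^2\hat K(1)/8$. Our choice of $\delta$ now yields
$$
\liminf_{\epsilon\to0}\ \epsilon^{-1-q}\operatorname{Av}\mathcal B_h(\tau_w,\tau_w)>0,
$$
which contradicts (3.2). ∎

**Remark 1** (Convergence of maps). Under Theorem 2(i) or Theorem 4, the Monge QOT problem attains its infimum. Moreover, every minimizing sequence of transport maps $T_n$ has a subsequence converging in $\mu$-measure to an optimal map.

Indeed, a subsequence of the induced couplings converges weakly to a minimizer, which is induced by a map $T$. By Lusin's theorem, $T$ is continuous on a compact set $A$ with $\mu(A^c)<\delta$. The closed set $\{(x,y):x\in A,\ d_{\mathfrak Y}(y,T(x))\ge\delta\}$ is null for the limit. The Portmanteau lemma then gives $\limsup_n\mu(d_{\mathfrak Y}(T_n,T)\ge\delta)\le\delta$ along the subsequence.

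## 6 Euclidean distances

The counterexample in Theorem 2(ii) uses an added linear term. We now show that the threshold is also sharp for the pure $(2,q)$-GW cost
$$
c(x,y,x',y')=\big(|x-x'|^q-|y-y'|^q\big)^2,\qquad x,x',y,y'\in\mathbb R^d,\quad0<q<2.\tag{6.1}
$$
When $d+q<2$, that is, $d=1$ and $q<1$, all minimizers are Monge by Corollary 5.

**Theorem 7.** *Suppose that $d+q\ge2$. Let $N=2$ if $d=1$, and let $N\ge2$ be arbitrary if $d\ge2$. There are $\mu,\nu$ on $\mathbb R^d$ with densities in $C_c^\infty$ such that no minimizer for (6.1) is concentrated on $N-1$ graphs over $x$.*

Thus the two-map theorem for $q=2$ does not extend to any $q\in(0,2)$ when $d\ge2$. This includes the ordinary GW distance, $q=1$. The proof uses a splitting criterion for classic optimal transport.

**Lemma 8.** *Let $A\subset\mathbb R^d$ be a closed ball of radius $\ell$, and let $V\subset\mathbb R^d$ be compact. Let $u$ be continuous on $A\times V$ and differentiable in $x$, with*
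$$
|\nabla_xu(x,y)-\nabla_xu(x',y')|\le\Lambda|x-x'|+L|y-y'|
$$
*for some $\Lambda,L>0$. Let $\pi_*$ be a finite measure on $A\times V$ that maximizes $\int u\,\mathrm d\pi_*$ among measures with its marginals. Suppose that its second marginal dominates a positive multiple of Lebesgue measure on compact sets $V_1,\dots,V_N\subset V$. Suppose also that, for some $\zeta_0$,*
$$
\{\nabla_xu(x,y):y\in V_j\}\supseteq\bar B(\zeta_0,3\Lambda\ell)\qquad\text{for all }x\in A\text{ and all }j.
$$
*Then the conditional law of $\pi_*$ given $x$ charges every $V_j$, for all $x$ in a set of positive measure under the first marginal.*

*Proof of Theorem 7.* A minimizer $\pi$ maximizes $\iint|x-x'|^q|y-y'|^q\,\mathrm d\pi\otimes\mathrm d\pi$. It therefore solves the classic maximization problem for
$$
u(x,y)=\int|x-x'|^q|y-y'|^q\,\mathrm d\pi(x',y').
$$
We use large clusters to prescribe $u$, and a very small cluster that is forced to split.

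*Step 1: the cluster locations.* Suppose first that $d\ge2$, and let $S$ be the unit sphere. The functions $y\mapsto|y-b|^q$, for $0<|b|<1$, span a dense subspace of $C(S)$. To see this, let a signed measure $\sigma$ on $S$ annihilate them. By continuity, it also annihilates those with $b=0$ or $b\in S$. Hence $\sigma$ has total mass zero and $\iint|y-b|^q\,\mathrm d\sigma\,\mathrm d\sigma=0$. This integral is a negative multiple of $\int|\hat\sigma(\zeta)|^2|\zeta|^{-d-q}\,\mathrm d\zeta$, so $\sigma=0$.

Let $I=[-1,1]^{d-1}$, and take continuous injections $\Theta_1,\dots,\Theta_N:I\to S$ with disjoint images. By Tietze's theorem and the density just proved, there is a function
$$
F(y)=\sum_{i=1}^n\beta_i|y-b_i|^q,\qquad\beta_i\in\mathbb R^{d-1},\quad0<|b_1|<\dots<|b_n|<1,
$$
and a small $\delta>0$ with $|b_n|<1-2\delta$, such that
$$
|F(s\Theta_j(v))-v|\le1/4\qquad\text{for }v\in I,\ |s-1|\le\delta,\ 1\le j\le N.\tag{6.2}
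$$
The norms $|b_i|$ are made distinct by a small perturbation. Define the disjoint compact sets $V_j=\{s\Theta_j(v):v\in I,\ |s-1|\le\delta\}$.

Let $\varepsilon>0$ be small. By the inverse function theorem, there are points $a_i=(i/(n+1),\bar a_i)$ with $0<|a_1|<\dots<|a_n|<1$ and
$$
-q|e_1-a_i|^{q-2}\bar a_i=\varepsilon\beta_i.\tag{6.3}
$$
The left side consists of the last $d-1$ coordinates of $\nabla_x|x-a_i|^q$ at $x=e_1$.

If $d=1$, simply take $n=0$, $\varepsilon=1$, $\delta=1/4$, $V_1=[3/4,5/4]$ and $V_2=-V_1$.

*Step 2: the marginals.* For small $t>0$, let $\theta_a$ be a fixed smooth probability density on the unit ball, rescaled to $\bar B(a,t^2)$. Let $\nu_*$ be a smooth probability density supported in $V=\{y:||y|-1|\le2\delta\}$ and positive on each $V_j$. Set
$$
\mu=(1-nt-t^4)\theta_0+t\sum_{i=1}^n\theta_{a_i}+t^4\theta_{e_1},\qquad
\nu=(1-nt-t^4)\theta_0+t\sum_{i=1}^n\theta_{b_i}+t^4\nu_*.
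$$
Each marginal has $n+2$ clusters, listed in increasing order of norm, with gaps bounded below as $t\to0$. Corresponding clusters have equal masses. Also, $u\to|x|^q|y|^q$ uniformly on bounded sets and uniformly over couplings.

For small $t$, every minimizer matches corresponding clusters. Otherwise, its support contains $(x,y)$ and $(x',y')$ with $x$ in a later cluster than $x'$ and $y$ in an earlier cluster than $y'$. The product $(|x|^q-|x'|^q)(|y'|^q-|y|^q)$ is then bounded below by a positive constant. Exchanging the targets would increase the sum of the values of $u$, contradicting cyclical monotonicity.

*Step 3: the last cluster splits.* Let $A=\bar B(e_1,t^2)$, and let $(x,y)\in A\times V$. The last cluster contributes $O(t^4t^{2(q-1)})=O(t^2)$ to $\nabla_xu$. By Step 2 and (6.3),
$$
\partial_{x_1}u(x,y)=q|y|^q+O(t),\qquad\nabla_{\bar x}u(x,y)=\varepsilon tF(y)+O(t^2).
$$
Apply the Poincaré–Miranda theorem in the variables $(s,v)\in[1-\delta,1+\delta]\times I$, using (6.2). For small $t$, it gives
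$$
\{\nabla_xu(x,y):y\in V_j\}\supseteq\bar B(qe_1,\varepsilon t/2)\qquad\text{for all }x\in A\text{ and all }j.
$$

Since $d+q\ge2$, the distributional Hessian of $|x|^q$ is a measure, with variation $O(\ell^{d+q-2})$ on $B(0,\ell)$. The last cluster has density $O(t^{4-2d})$, so it contributes $O(t^{2q})$ to $\nabla_x^2u$ on $A$. The other clusters stay away from $A$. Thus $\nabla_xu$ is $\Lambda$-Lipschitz in $x\in A$, with $\Lambda$ independent of $t$.

Finally, Cauchy–Schwarz gives
$$
|\nabla_xu(x,y)-\nabla_xu(x,\tilde y)|\le q\,\big\||x-\cdot|^{q-1}\big\|_{L^2(\mu)}\,\big\||y-\cdot|^q-|\tilde y-\cdot|^q\big\|_{L^2(\nu)}\le L|y-\tilde y|.
$$
Here $L<\infty$ may depend on $t$. We used that both densities are bounded and that $|\cdot|^q\in H^1_{\rm loc}$.

For small $t$ we have $3\Lambda t^2\le\varepsilon t/2$. Lemma 8 therefore applies to the restriction of $\pi$ to $A\times V$, which is optimal for its own marginals. On a set of positive $\mu$-measure, $\kappa_x$ charges $N$ disjoint sets. ∎

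**Remark 2.** For $d=q=1$, the proof applies with $1-e^{-\gamma|x-x'|}$ in place of $|x-x'|$. This kernel vanishes at zero and increases strictly with distance. It is smooth away from zero with nonzero derivative, and its second derivative is a finite measure. Hence (1.1) with $q=1$ may have no Monge minimizer, for each $\gamma>0$.

## 7 Conclusion

Brenier's theorem has a counterpart in QOT in which self-interaction replaces the twist condition. For positive definite product costs, it holds for all smooth perturbations exactly when the source kernel is rough. The ordinary distance on the line lies at the threshold and fails the condition. Several questions remain.

(i) On the line, can absolute continuity in Corollary 5 be weakened to the absence of atoms?

(ii) How regular are the optimal maps, and are they generically unique? Symmetries rule out uniqueness in general.

(iii) For the ordinary GW distance between densities on $\mathbb R^d$, is every optimal coupling concentrated on countably many graphs? Theorem 7 excludes only a uniform finite bound.

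## Appendix A. Omitted proofs of results from Sections 4–6

*Proof of Lemma 3.* Take $\chi\in C_c^\infty$ equal to $1$ on $B$. Then $\hat g$ is a constant multiple of $\hat\chi*\hat g$. Cauchy–Schwarz and the rapid decay of $\hat\chi$ give $|\hat g|^2\le C_B\,\lambda*|\hat g|^2$. Integrating against $M'$ yields
$$
\int|\hat g|^2\,\mathrm dM'\le C_B\int|\hat g|^2(\lambda*M')\,\mathrm d\xi .
$$
The values of $\lambda$ on any unit ball are comparable, with a uniform constant. Hence $\lambda*M'\le C\,\lambda*m'$. ∎

*Proof of Lemma 6.* Suppress $(\bar z,y,y')$, and put $J(t)=H(|t|^q)-H(0)+a|t|^q$. The expression to be bounded is $\epsilon^{-1-q}|\Delta_\epsilon J(z_1)|$. On a fixed bounded interval, $|J(t)|\le C|t|^{q(1+\beta)}$. For $t>0$,
$$
J'(t)=qt^{q-1}\big(\partial_sH(t^q)-\partial_sH(0)\big).
$$
If $t>2\epsilon$ and $0\le s\le\epsilon$, then
$$
|J'(t+s)-J'(t-s)|\le C\big(t^{q-1}(\epsilon t^{q-1})^\beta+\epsilon t^{q-2+q\beta}\big)\le C\epsilon^\beta t^{(q-1)(1+\beta)}.
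$$
Integrate in $s$, use that $J$ is even, and apply the bound on $|J|$ when $|t|\le2\epsilon$. This gives
$$
|\Delta_\epsilon J(t)|\le C\epsilon^{1+\beta}(|t|+\epsilon)^{(q-1)(1+\beta)}.
$$
Choose $0<\vartheta<\min\{\beta-q,q\beta\}$. Then
$$
\epsilon^{-1-q}|\Delta_\epsilon J(t)|\le C\epsilon^\vartheta|t|^{q\beta-\vartheta-1}.
$$
The integral of the right side over the bounded interval is $O(\epsilon^\vartheta)$. ∎

*Proof of Lemma 8.* We use the sliding paraboloid argument familiar from the Alexandrov–Bakelman–Pucci estimate. Translate $A$ so that its centre is $0$. By duality, there are continuous $\varphi,\psi$ with $\varphi(x)+\psi(y)\ge u(x,y)$ on $A\times V$, with equality on the support of $\pi_*$.

Let $B=\bar B(\zeta_0,\Lambda\ell)$. Let $\Gamma$ be the compact set of pairs $(z,x)\in B\times A$ for which $x$ minimizes
$$
x'\mapsto\varphi(x')-\Lambda|x'|^2-z\cdot x'\qquad\text{on }A.
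$$
Adding two minimality inequalities gives $(z-z')\cdot(x-x')\ge0$ on $\Gamma$. The minimum value is concave in $z$. So, for almost every $z$, the minimizer is unique, and we denote it by $x(z)$.

Fix $j$. For $(z,x)\in\Gamma$, the point $\zeta=z+2\Lambda x$ lies in $\bar B(\zeta_0,3\Lambda\ell)$. Hence some $y\in V_j$ satisfies $\nabla_xu(x,y)=\zeta$. Call $(z,x,y)$ a *contact triple*. For such a triple and any $x'\in A$,
$$
\varphi(x')\ge\varphi(x)+\zeta\cdot(x'-x)+\Lambda|x'-x|^2,\qquad
u(x',y)\le u(x,y)+\zeta\cdot(x'-x)+\tfrac\Lambda2|x'-x|^2.
$$
Thus $x$ is the unique minimizer of $\varphi-u(\cdot,y)$. It is therefore the only point that can be paired with $y$ in the support of $\pi_*$.

For two contact triples, monotonicity of $\Gamma$ gives
$$
|\zeta-\zeta'|^2\ge|z-z'|^2+4\Lambda^2|x-x'|^2.
$$
Consequently,
$$
|\zeta-\zeta'|\le\Lambda|x-x'|+L|y-y'|\le\tfrac12|\zeta-\zeta'|+L|y-y'|,
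$$
and so $|z-z'|\le2L|y-y'|$. The assignment $y\mapsto z$ thus defines a $2L$-Lipschitz map $Z_j$ from a compact subset of $V_j$ onto $B$.

For a Borel set $A'\subset A$, let $B'$ be the set of $z\in B$ whose minimizer is unique and lies in $A'$. Every $y\in Z_j^{-1}(B')$ can be paired only with a point of $A'$. Hence, for some $c_j>0$,
$$
\pi_*(A'\times V_j)\ge c_j|Z_j^{-1}(B')|\ge c_j(2L)^{-d}|B'|.
$$
The image of Lebesgue measure on $B$ under $z\mapsto x(z)$ is nonzero and does not depend on $j$. By the last display, it is absolutely continuous with respect to every measure $\pi_*(\cdot\times V_j)$. At almost every point for this image measure, the conditional law of $\pi_*$ therefore charges all the $V_j$. These points form a set of positive measure under the first marginal. ∎
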